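# Alternating oblique projections with shifts: optimal complexity under a lifting condition

Claude

*Autonomous unpublished manuscript*

We consider symmetric saddle point systems whose leading block is positive definite, with spectrum in an interval of ratio $\kappa$. The alternating oblique projections (AOP) method needs only that block and the Euclidean projection onto the constraint space, but it slows down as $\kappa$ grows. We show that shifted solves overcome this under a lifting condition, which asks for extensions of the constraint data slightly smoother than the energy norm requires. One sweep through $O(\log\kappa)$ shifts yields an exact oblique projection whose energy norm is bounded independently of $\kappa$. When the data of the condition are known and its constants are fixed, accuracy $\varepsilon$ costs $O(\log\kappa\,\log(1/\varepsilon))$ solves and projections. This order is optimal in the worst case among methods that work in the span generated by these operations. With a fixed number of prescribed shifts, such methods need a power of $\kappa$. We verify the condition for stable mortar couplings of a fixed number of boxes, and for diffusion coefficients whose superlevel sets have an extension property.

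**Keywords:** saddle point systems, alternating projections, shifted solves, preconditioner, lower bounds, domain decomposition

**AMS subject classification:** 65F10, 65N22, 65N55, 65Y20

## 1. Problem definition

Consider the coupled linear system

$$\begin{pmatrix}A&B^{T}\\ B&0\end{pmatrix}\begin{pmatrix}x\\ \lambda\end{pmatrix}=\begin{pmatrix}f\\ 0\end{pmatrix},\tag{1}$$

under the hypotheses

**H1.** $B\in\mathbb R^{m\times n}$ has rank $m\ge1$.

**H2.** $A$ is symmetric, with spectrum in $[s_-,s_+]$, where $s_->0$ and $\kappa=s_+/s_-\ge2$.

Let $P$ be the Euclidean projection onto $\ker B$, let $R=I-P$, and write $\|w\|_A^2=\langle Aw,w\rangle$. The vector $x$ is the only point of $\ker B$ in the variety $V=\{w: f-Aw\perp\ker B\}$.

The AOP method of Hernández-Ramos [8] alternates $P$ with an oblique projection onto $V$. It is Uzawa's method with the preconditioner $(B^+)^TAB^+$, called BFBt in flow problems (cf. [6]). It uses no information on the origin of (1). However, its rate is governed by $\|R\|_A$, which can be of order $\sqrt\kappa$. We ask how well a method of this kind can do if it may also solve with $A+sI$.

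A *gauge* is a continuous function $a$ on $[s_-,s_+]$ such that $s\,a(s)$ is nondecreasing and

$$\|R(A+sI)^{-1}R\|\le a(s)\le 1/s.\tag{2}$$

Both ends of (2) are gauges. The left inequality is equivalent to the trace inequality

$$\|Rw\|^2\le a(s)\big(\|w\|_A^2+s\|w\|^2\big)\qquad\text{for all } w.\tag{3}$$

For $1<\gamma\le2$ we put $\|z\|_{(s)}=s^{(1-\gamma)/2}\|(A+sI)^{\gamma/2}z\|$.

**H3 (lifting condition).** There are $\gamma\in(1,2]$, $K\ge1$ and a gauge $a$ such that, for all $s\in[s_-,s_+]$ and $w\in\mathbb R^n$, some $z$ satisfies

$$Rz=Rw,\qquad \|z\|_{(s)}\le K\Big(a(s)^{-1/2}\|Rw\|+s^{(1-\gamma)/2}\|A^{\gamma/2}w\|\Big).\tag{4}$$

Thus a smooth vector $w$ that nearly satisfies the constraints is close to a smooth vector $w-z$ that satisfies them exactly. Every system satisfies H3 for some $K$, so only the size of $K$ matters. The vector $z$ is never computed.

**Proposition 1.1.** Suppose that some projection $E$ with kernel $\ker B$ satisfies $\|E\|\le K$ and $\|A^{\gamma/2}EA^{-\gamma/2}\|\le K$. Then H3 holds with $a(s)=1/s$.

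*Proof.* Take $z=Ew=ERw$ and use $\|(A+sI)^{\gamma/2}z\|\le\|A^{\gamma/2}z\|+s^{\gamma/2}\|z\|$. □

An *operation* is a product with $P$, a product with $A$, or a solve with $A+sI$, $s\ge0$. Arithmetic is exact throughout.

**Theorem 1.2.** Assume H1–H3, with $s_\pm$, $a$, $\gamma$ and $K$ known, and let $0<\varepsilon\le1/2$. Methods M1 and M2 below compute $\hat x$ with $\|x-\hat x\|_A\le\varepsilon\|x\|_A$ at the following cost.

1. At most $CK^{c}\log\kappa\,\log(1/\varepsilon)$ operations suffice, where $C$ and $c$ depend only on $\gamma$. For $\gamma=2$, $O(K^4\log\kappa\,\log(K/\varepsilon))$ suffice.
2. If $\gamma=2$ and only $\ell\ge1$ distinct nonzero shifts are allowed, $O(\ell K^2q\log(q/\varepsilon))$ operations suffice, where $q=\max(169K^2,\kappa^{1/\ell})$.

A *span method* starts from $f$, and may form linear combinations and apply $P$ free of charge. Each *step* applies $A$ or some $(A+sI)^{-1}$, $s\ge0$, to one available vector. The output $\hat x$ is an available vector. Coefficients and shifts may depend on the system in any way. The method of theorem 1.2 is a span method.

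**Theorem 1.3.** In each of the following cases there is a system (1), with spectrum in $[1,\kappa]$, on which every span method with at most $k$ steps has $\|x-\hat x\|_A>\varepsilon\|x\|_A$.

1. $0<\varepsilon\le1/20$ and $k\le\ln\kappa\,\ln(1/\varepsilon)/(4\pi^2)-1$.
2. $\varepsilon=1/10$, the nonzero shifts lie in a set of $\ell\ge0$ numbers fixed before the system is chosen, and $1\le k\le\kappa^{1/(6\ell+6)}/40$.
3. $\varepsilon=1/10$ and $1\le k\le\sqrt\kappa/9$.

In cases 1 and 2 the system satisfies H3 for every $\gamma$, with $a(s)=1/s$ and $K=\sqrt2$.

Hence, for fixed $\gamma$ and $K\ge\sqrt2$, the worst-case complexity of span methods has the exact order $\log\kappa\,\log(1/\varepsilon)$. Case 2 with $\ell=0$ applies to the original AOP method and to any Krylov acceleration of it. Case 3 shows that H3 cannot be dropped.

**Comments.**

- Shifted solves are also the basis of the Hermitian and skew-Hermitian splitting [2] and of the alternating direction method of multipliers. With GMRES acceleration, the latter takes $O(\sqrt\kappa)$ iterations per digit in the worst case and is observed to take $O(\kappa^{1/4})$ [18]. Logarithmic counts are classical for ADI with commuting matrices [15]. Here $A$ and $P$ need not commute.
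- With $a(s)=1/s$, H3 is a form of $K$-closedness in interpolation theory [9,13], related to the uniform inf–sup condition of [11]. This gauge fails for interface constraints, as section 6.1 shows. General gauges cover them.
- The idea of solving regularized problems from coarse to fine, passing on the residual, appears in the hierarchical constructions of Tadmor [14] and in multiscale kernel approximation [16]. Our polynomial is a known multigrid smoother (cf. [10]).
- The lower bounds follow the approach of [12]. The order in case 1 is that of the numerical rank of Cauchy matrices (cf. [1]).

## 2. Alternating oblique projections with shifts

In sections 2–4 we assume H1–H3. Fix a number $q$ and define $\nu$ and $N$ by

$$q\ge(13K)^{2/(\gamma-1)},\qquad \nu=\text{the least odd integer}\ge8K\sqrt q,\qquad N=\lceil\nu^{2/(\gamma-1)}\rceil.\tag{5}$$

Then $q\ge169$, and $\theta:=q^{(1-\gamma)/2}\le1/(13K)$.

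*The shifts.* Put $s_0=s_-$ and $a_j=a(s_j)$. As long as $a_j>q/s_+$, choose $s_{j+1}\in(s_j,s_+)$ with $a_{j+1}=a_j/q$. This is possible because $a$ is continuous and $a(s_+)\le1/s_+$. Let $J$ be the last index. Since $s\,a(s)$ is nondecreasing,

$$s_{j+1}\ge qs_j,\qquad a_J\le q/s_+,\qquad J+1\le\lceil\log_q\kappa\rceil.\tag{6}$$

*The filters.* Write $(1-t)^{\gamma-2}=\sum_{i\ge0}c_it^i$ and define

$$\phi(y)=y^2\sum_{i<N}c_i(1-y)^i,\qquad C_j=s_j^{-1}\phi\big(s_j(A+s_jI)^{-1}\big),\qquad T_j=a_j^{-1}RC_jR.$$

We regard $T_j$ as an operator on $\operatorname{range}R$. A product with $C_j$ takes at most $N+1$ solves with the shift $s_j$. For $\gamma=2$ it takes two, since $C_j=s_j(A+s_jI)^{-2}$.

*The polynomials.* Define $r$, of degree $(\nu-1)/2$, and $p$ by

$$r(\sin^2\vartheta)=\frac{\sin\nu\vartheta}{\nu\sin\vartheta},\qquad p(u)=\frac{1-r(u)}{u}.$$

**Definition 2.1 (method M1).** For $w\in\mathbb R^n$, the vector $\widetilde Rw$ is computed as follows.

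1. **Initialization:** $g_0=Rw$.
2. **Iteration:** for $j=0,\dots,J$ do
   - $z_j=a_j^{-1}C_j\,p(T_j)g_j$,
   - $g_{j+1}=g_j-Rz_j$.
3. **Output:** $\widetilde Rw=z_0+\dots+z_J+g_{J+1}$.

Each level alternates $R$ with the filter $C_j$, using each $(\nu-1)/2$ times, and $g_{j+1}=r(T_j)g_j$. The transpose has the same cost. Indeed, $\widetilde R^Ty=h_0$, where

$$h_{J+1}=Ry,\qquad h_j=h_{j+1}+a_j^{-1}p(T_j)RC_j(y-h_{j+1}).$$

## 3. Analysis of the method

### 3.1. Properties

Put $\overline C_j=s_j^{\gamma-1}(A+s_jI)^{-\gamma}$, so that $\|z\|_{(s_j)}^2=\langle\overline C_j^{-1}z,z\rangle$.

**Lemma 3.1.** The filters and the polynomials satisfy:

1. $0<C_j\le\overline C_j\le(A+s_jI)^{-1}$, and hence $0\le T_j\le I$;
2. $\overline C_j\le2C_j+\nu^{-2}(A+s_jI)^{-1}$;
3. $r(u)^2(u+\nu^{-2})\le2\nu^{-2}$ and $u\,p(u)^2(u+\nu^{-2})\le17/4$ for $0\le u\le1$.

*Proof.* 1. The coefficients $c_i$ are nonnegative and nonincreasing, with $c_0=1$. Therefore, for $0<y\le1$,

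$$y^\gamma\big(1-(1-y)^N\big)\le\phi(y)\le y^\gamma\le y.$$

Apply this to $s_j(A+s_jI)^{-1}$, and then use (2).

2. If $y\ge1/N$, then $(1-y)^N\le1/2$ and $y^\gamma\le2\phi(y)$. Otherwise $y^\gamma\le N^{1-\gamma}y\le\nu^{-2}y$.

3. Let $u=\sin^2\vartheta$. We have $|r|\le1$ and $\sqrt u\,|r|\le1/\nu$, which gives the first bound. Moreover,

$$1-r(u)=\frac2\nu\sum_{|i|\le(\nu-1)/2}\sin^2i\vartheta\le\min\Big(2,\frac\nu2\sqrt u\Big).$$

Hence $(1-r)^2(1+\nu^{-2}/u)\le4+1/4$. □

On $\operatorname{range}R$ we use the norms

$$|g|_j=a_j^{-1/2}\big\|(T_j+\nu^{-2}I)^{-1/2}g\big\|.$$

**Lemma 3.2.** For $0\le j\le J$, method M1 satisfies:

1. $|g|_j\le\nu a_j^{-1/2}\|g\|$ for all $g\in\operatorname{range}R$;
2. $|Rz|_j\le\sqrt2\,\|z\|_{(s_j)}$ for all $z$;
3. $\|g_{j+1}\|\le\sqrt{2a_j}\,\nu^{-1}|g_j|_j$;
4. $\|z_j\|_{(s_j)}\le\frac{\sqrt{17}}2|g_j|_j$.

*Proof.* 1. This follows from $T_j\ge0$.

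2. By lemma 3.1, item 2, and (2), we have $R\overline C_jR\le2a_j(T_j+\nu^{-2}I)$ on $\operatorname{range}R$. Thus $\|(T_j+\nu^{-2}I)^{-1/2}R\overline C_j^{1/2}\|^2\le2a_j$. Apply this operator to $\overline C_j^{-1/2}z$.

3. Use $g_{j+1}=r(T_j)g_j$ and lemma 3.1, item 3.

4. By lemma 3.1, items 1 and 3,

$$\|z_j\|_{(s_j)}^2\le\langle C_j^{-1}z_j,z_j\rangle=a_j^{-1}\langle T_jp(T_j)^2g_j,g_j\rangle\le\tfrac{17}4|g_j|_j^2.\qquad\square$$

### 3.2. Stability of the projection

**Theorem 3.3.** Under H1–H3 and (5), $\widetilde R$ is a projection with kernel $\ker B$, and $\|\widetilde R\|_A\le11\nu$.

*Proof.* The vector $\widetilde Rw$ depends only on $Rw$, and $R\widetilde Rw=Rw$. This proves the first assertion.

Let $\|w\|_A=1$. Split $w=w_0+\dots+w_{J+1}$ along the eigenspaces of $A$. The eigenvalues of $w_0$ are at most $s_0$, those of $w_i$ lie in $(s_{i-1},s_i]$ for $1\le i\le J$, and those of $w_{J+1}$ exceed $s_J$. Put $\xi_i=\|w_i\|_A$ and, for $0\le j\le J$,

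$$t_j=|g_j|_j,\qquad\zeta_j=\|z_j\|_{(s_j)},\qquad\rho_j=a_j^{-1/2}\|g_j\|,\qquad\eta_j=a_j^{-1/2}\Big\|R\sum_{i>j}w_i\Big\|.$$

Norms of sequences are $\ell^2$ norms, so that $\|\xi\|=1$.

1. *High frequencies.* For $i\ge1$, inequality (3) with $s=s_{i-1}$ gives $\|Rw_i\|^2\le2a_{i-1}\xi_i^2$. Hence $\eta_j\le\sqrt2\sum_{i>j}q^{-(i-1-j)/2}\xi_i$. Young's convolution inequality gives

$$\|\eta\|\le\sqrt2/(1-q^{-1/2})\le2.\tag{7}$$

2. *Residuals and corrections.* Inequality (3) with $s=s_-$ gives $\rho_0\le\sqrt2$. Lemma 3.2, item 3, gives $\rho_j\le\sqrt{2q}\,t_{j-1}/\nu$ for $j\ge1$. Together with item 4 of that lemma,

$$\|\rho\|\le\sqrt2+\frac{\sqrt{2q}}\nu\|t\|,\qquad\|\zeta\|\le\frac{\sqrt{17}}2\|t\|.\tag{8}$$

3. *Use of H3.* Let $v_j=\sum_{i\le j}w_i-\sum_{i<j}z_i$. Then

$$g_j=Rv_j+R\sum_{i>j}w_i,\qquad a_j^{-1/2}\|Rv_j\|\le\rho_j+\eta_j.$$

For $i\le J$ we have

$$\|A^{\gamma/2}w_i\|\le s_i^{(\gamma-1)/2}\xi_i,\qquad\|A^{\gamma/2}z_i\|\le s_i^{(\gamma-1)/2}\zeta_i.\tag{9}$$

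By (6), $(s_i/s_j)^{(\gamma-1)/2}\le\theta^{j-i}$ for $i\le j$. Apply H3 to $v_j$ with $s=s_j$, and use lemma 3.2, items 1 and 2:

$$t_j\le\sqrt2K\Big(\rho_j+\eta_j+\sum_{i\le j}\theta^{j-i}\xi_i+\sum_{i<j}\theta^{j-i}\zeta_i\Big)+\nu\eta_j.$$

Take $\ell^2$ norms and insert (7) and (8). Since $1/(1-\theta)\le13/12$ and $\theta/(1-\theta)\le1/(12K)$,

$$\|t\|\le\Big(\frac{2K\sqrt q}\nu+\frac{\sqrt{34}}{24}\Big)\|t\|+7K+2\nu.$$

Each term in the bracket is at most $1/4$, and $\nu\ge104K$. Therefore $\|t\|\le4.2\,\nu$.

4. *Summation.* For $\mu>0$ we have $\mu^{2-\gamma}\le s^{2-2\gamma}(\mu+s)^\gamma$. Thus $\|A^{1-\gamma/2}z_j\|\le s_j^{(1-\gamma)/2}\zeta_j$. With (9), for $i\le j$,

$$|\langle Az_i,z_j\rangle|\le\|A^{\gamma/2}z_i\|\,\|A^{1-\gamma/2}z_j\|\le\theta^{j-i}\zeta_i\zeta_j.$$

It follows that $\|\sum_jz_j\|_A^2\le\frac{1+\theta}{1-\theta}\|\zeta\|^2\le\frac76\|\zeta\|^2$. By (6) and lemma 3.2, item 3,

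$$\|g_{J+1}\|_A\le\sqrt{2s_+a_J}\;t_J/\nu\le\tfrac{\sqrt2}8\|t\|.$$

Altogether, $\|\widetilde Rw\|_A\le2.41\,\|t\|\le11\nu$. □

## 4. Relationship with Uzawa's method and conjugate gradients

Let $S=BA^{-1}B^T$, $B^+=B^T(BB^T)^{-1}$ and $L=11\nu$. We replace the preconditioner of [8] by

$$Q_B^{-1}=(\widetilde RB^+)^TA\,(\widetilde RB^+).$$

Since $B^+B=R$ and $\widetilde RR=\widetilde R$, we have $B^TQ_B^{-1}B=\widetilde R^TA\widetilde R$. Apply the preconditioned conjugate gradient method to $S\lambda=BA^{-1}f$, and write it in terms of $x_k=A^{-1}(f-B^T\lambda_k)$. This gives the algorithm of [8, section 5.1] with $\widetilde R$ in place of $R$.

**M2.**

1. **Initialization:** $x_0=A^{-1}(f-\widetilde R^Tf)$ and $y_0=u_0=\widetilde R^TA\widetilde Rx_0$.
2. **Iteration:** for $k=0,1,\dots$, while $u_k\neq0$, do
   - $d_k=A^{-1}y_k$,
   - $x_{k+1}=x_k-\big(\langle x_k,u_k\rangle/\langle d_k,y_k\rangle\big)d_k$,
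   - $u_{k+1}=\widetilde R^TA\widetilde Rx_{k+1}$,
   - $y_{k+1}=u_{k+1}+\big(\langle x_{k+1},u_{k+1}\rangle/\langle x_k,u_k\rangle\big)y_k$.

**Lemma 4.1.** Under H1–H3 and (5):

1. the spectrum of $Q_B^{-1}S$ lies in $[1,L^2]$;
2. $x_0\in V$ and $\|x-x_0\|_A\le L\|x\|_A$;
3. $\|x-y\|_A\le\|\widetilde Ry\|_A\le L\|x-y\|_A$ for all $y\in V$.

*Proof.* 1. We have $\langle S^{-1}g,g\rangle=\min\{\|w\|_A^2:Bw=g\}$. If $w$ is the minimizer, then $\langle Q_B^{-1}g,g\rangle=\|\widetilde Rw\|_A^2$ and $B\widetilde Rw=g$. Hence $S^{-1}\le Q_B^{-1}\le L^2S^{-1}$.

2. The matrix $\widetilde R^T$ is a projection onto $(\ker B)^\perp$, so $x_0\in V$. As $f-Ax\in(\ker B)^\perp$, we get $x-x_0=A^{-1}\widetilde R^TAx$. The matrix $A^{-1}\widetilde R^TA$ is the $A$-adjoint of $\widetilde R$ and has the same $A$-norm.

3. The vector $y-x$ has the least $A$-norm in $y+\ker B$. This set contains $\widetilde Ry=\widetilde R(y-x)$. □

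*Proof of theorem 1.2.* Since $\|x-x_k\|_A=\|\lambda-\lambda_k\|_S$, the conjugate gradient estimate and lemma 4.1 give

$$\|x-x_k\|_A\le2Le^{-2k/L}\|x\|_A.$$

Thus $O(\nu\log(\nu/\varepsilon))$ iterations suffice. By (6), each takes $O(\nu N\lceil\log_q\kappa\rceil)$ operations, and the factor $N$ is absent when $\gamma=2$.

1. Take equality for $q$ in (5). Then $\nu$ and $N$ are bounded by $CK^c$, and $\nu=O(K^2)$ when $\gamma=2$.

2. With the stated $q$ there are at most $\ell$ levels, and $\nu\le9K\sqrt q\le q$. □

**Remark.** The left inequality in lemma 4.1, item 3, does not use H3. So $\|\widetilde Rx_k\|_A$ is a guaranteed error bound even if $K$ has been underestimated.

## 5. Lower bounds

### 5.1. The test systems

For cases 1 and 2 of theorem 1.3 we use direct sums of blocks

$$A=\operatorname{diag}(\alpha,\beta),\qquad B=(1,-1),\qquad f=\varphi\,(1,1)^T,\qquad x=\frac{2\varphi}{\alpha+\beta}(1,1)^T.\tag{10}$$

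The numbers $\alpha,\beta,\varphi$ vary from block to block.

**Lemma 5.1.** For such a direct sum:

1. H3 holds for every $\gamma$, with $a(s)=1/s$ and $K=\sqrt2$.
2. After $k$ steps of a span method, every available vector has the block components
$$\varphi\,\frac{p_i(\alpha,\beta)}{D(\alpha)D(\beta)},\qquad i=1,2.$$
Here $D(t)=\prod(t+s)$, with one factor for each solve performed. The polynomials $p_1,p_2$ are the same for all blocks and have degree at most $k$ in each variable.

*Proof.* 1. On each block put $Ew=(w_1-w_2,0)^T$ if $\alpha\le\beta$, and $Ew=(0,w_2-w_1)^T$ otherwise. Proposition 1.1 applies with $K=\sqrt2$.

2. We use induction. The projection $P$ replaces $p_1$ and $p_2$ by their mean. A product with $A$ gives $(\alpha p_1,\beta p_2)$. A solve adds the factor $t+s$ to $D$ and gives $((\beta+s)p_1,(\alpha+s)p_2)$. The numerators of the earlier vectors are then multiplied by $(\alpha+s)(\beta+s)$. □

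We also use two classical facts from approximation theory (cf. [5]).

- *Markov's inequality.* A polynomial $h$ of degree $d$ satisfies $\max_I|h'|\le2d^2|I|^{-1}\max_I|h|$ on an interval $I$.
- *Duality.* Let $g\in C(I)$ have uniform distance $\delta>0$ from a finite-dimensional space $\mathcal U$. Some finitely supported signed measure of total variation 1 annihilates $\mathcal U$ and takes the value $\delta$ on $g$. Its absolute value $\mu$ is a probability measure with $\|g-u\|_{L^2(\mu)}\ge\delta$ for all $u\in\mathcal U$.

### 5.2. Proof of theorem 1.3

1. Put $\tau=2\pi^2/\ln(1/\varepsilon)<6.6$ and $M=\lfloor\ln\kappa/\tau\rfloor+1$. Let $\alpha_i=e^{i\tau}$ for $0\le i<M$. Take one block (10) for each pair $(\alpha,\beta)=(\alpha_i,\alpha_j)$, with $\varphi=(\alpha_i\alpha_j)^{1/4}$. Then

$$\|x\|_A^2=\sum_{i,j}\frac2{\cosh((i-j)\tau/2)}\le2M\Big(1+\frac{2\pi}\tau\Big).$$

Keeping only the first component of each block, we obtain $\|x-\hat x\|_A\ge\|Z-\hat Z\|_F$, where

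$$Z_{ij}=\frac{e^{(i-j)\tau/4}}{\cosh((i-j)\tau/2)},\qquad\hat Z_{ij}=\alpha_i^{3/4}\alpha_j^{1/4}\frac{p_1(\alpha_i,\alpha_j)}{D(\alpha_i)D(\alpha_j)}.$$

By lemma 5.1, $\operatorname{rank}\hat Z\le k+1\le M/2$.

The symmetric part of $Z$ is the Toeplitz matrix with entries $\psi((i-j)\tau)$, where $\psi(t)=\cosh(t/4)/\cosh(t/2)$. The Fourier transform of $\psi$ is

$$\hat\psi(\omega)=2\sqrt2\,\pi\,\frac{\cosh\pi\omega}{\cosh2\pi\omega}\ge\sqrt2\,\pi e^{-\pi|\omega|}.$$

By Poisson summation, the symbol of this matrix at $\vartheta\in[-\pi,\pi]$ is

$$\tau^{-1}\sum_l\hat\psi\big((\vartheta+2\pi l)/\tau\big)\ge\sqrt2\,\pi\tau^{-1}e^{-\pi^2/\tau}.$$

Every singular value of $Z$ is therefore at least $\sqrt2\,\pi\tau^{-1}\sqrt\varepsilon$. The Eckart–Young theorem gives

$$\frac{\|x-\hat x\|_A^2}{\|x\|_A^2}\ge\frac{\pi^2\varepsilon}{2\tau(\tau+2\pi)}>\frac\varepsilon{20}\ge\varepsilon^2.$$

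2. Let $H=\kappa^{1/(2\ell+2)}$. Some subinterval $(\beta/H,\beta H)$ of $[1,\kappa]$ contains no allowed shift. After scaling we may assume $\beta=1$. Put $\Lambda=H/(100k)$, so that $\Lambda\ge640k^2$, and let $I=[1/\Lambda,\Lambda]$. Let $\mathcal U$ be the span of $\alpha^{-k},\dots,\alpha^k$, and let $g(\alpha)=2/(1+\alpha)$.

We claim that the uniform distance from $g$ to $\mathcal U$ on $I$ is at least $1/4$. Otherwise, for some $u\in\mathcal U$, the function $v(\alpha)=(u(1/\alpha)-u(\alpha))/2$ is within $1/4$ of $(\alpha-1)/(\alpha+1)$. Its square is a polynomial $h$ of degree at most $2k$ in $y=(\alpha+1/\alpha)/2$. The variable $y$ covers an interval of length at least $\Lambda/4$, on which $|h|\le25/16$. Moreover $h(1)=0$, and $\alpha=7$ gives $h(25/7)\ge1/4$. Markov's inequality yields $\frac14\le\frac{18}7\cdot50k^2/\Lambda$, which contradicts $\Lambda\ge640k^2$.

Take the measure $\mu$ given by duality. Use one block (10) for each point $\alpha$ of its support, with $\beta=1$ and $\varphi^2=\mu(\{\alpha\})$. Then $\|x\|_A\le2$. The second components of $\hat x$ are $\varphi\,\hat g(\alpha)$, where $\hat g$ is a polynomial of degree at most $k$ divided by $D(\alpha)$.

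For $\alpha\in I$, each shift $s$ satisfies $s/\alpha\le1/(100k)$ or $\alpha/s\le1/(100k)$. Hence $D(\alpha)=c\,\alpha^{k'}\omega(\alpha)$ with $0\le k'\le k$ and $1\le\omega\le1.011$. Thus $\omega\hat g\in\mathcal U$, and

$$\tfrac14\le\|g-\omega\hat g\|_{L^2(\mu)}\le1.011\,\|g-\hat g\|_{L^2(\mu)}+0.022.$$

It follows that $\|x-\hat x\|_A\ge\|g-\hat g\|_{L^2(\mu)}>0.22>\|x\|_A/10$.

3. For $y\in[0,1/2]$ use the blocks

$$A=\operatorname{diag}(1,\kappa),\qquad B=(\sqrt y,-\sqrt{1-y}),\qquad f=\varphi\,(\sqrt{1-y},\sqrt y)^T.$$

Then $x=g(y)f$ with $g(y)=1/(1+(\kappa-1)y)$. Each step adds one vector and its projection to the available space. By induction, every vector available after $k$ steps has the form $\varphi\,(\sqrt{1-y}\,p_1(y),\sqrt y\,p_2(y))^T$, with degrees at most $k$.

Suppose that $|p_1-g|<1/4$ on $[0,1/2]$. Then $|p_1|\le5/4$ and $p_1(0)-p_1(3/(\kappa-1))\ge1/4$. Markov's inequality gives $k^2\ge(\kappa-1)/60$, which contradicts $1\le k\le\sqrt\kappa/9$. So duality applies with $\delta\ge1/4$. Taking $\varphi^2=\mu(\{y\})$, we get $\|x\|_A\le1$ and $\|x-\hat x\|_A\ge1/(4\sqrt2)$. □

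## 6. Applications

### 6.1. Domain decomposition

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a box. Cut it parallel to its sides into a fixed number of boxes $\Omega_i$, each with a side on $\partial\Omega$. The four-subdomain geometry of [8] is an example. Let $\Gamma$ be the union of the interfaces $\Gamma_{ij}$, and let $[w]$ denote the jump across $\Gamma$.

Each $\Omega_i$ carries its own shape-regular, quasi-uniform simplicial mesh of size comparable to $h$. We use piecewise linear functions that are continuous in each $\Omega_i$ and vanish on $\partial\Omega$. The Euclidean product of nodal values is multiplied by $h^d$, which makes its norm equivalent to the $L^2$ norm. We define $A$ by $\langle Aw,w\rangle=\sum_i\int_{\Omega_i}|\nabla w|^2$, and take $s_-\asymp1$ and $s_+\asymp h^{-2}$.

Let $\Pi$ be the $L^2(\Gamma)$ projection onto a product of multiplier spaces, one on each $\Gamma_{ij}$, and let $\ker B=\{w:\Pi[w]=0\}$. We write $\lesssim$ for inequalities with constants independent of $h$ and $s$, and assume:

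**C1.** $\|u-\Pi u\|_{L^2(\Gamma_{ij})}\lesssim h\|u\|_{H^1(\Gamma_{ij})}$ for all $u\in H^1(\Gamma_{ij})$.

**C2.** $\|Rw\|\lesssim h^{1/2}\|[w]\|_{L^2(\Gamma)}$ for all finite element functions $w$.

For the standard mortar spaces on non-matching grids, C1 is the approximation property of the multipliers, and C2 follows from the $L^2$ stability of the mortar projection (cf. [3,17]). Both also hold for matching grids with exact continuity.

**Theorem 6.1.** In this setting, under C1 and C2, H3 holds for each $\gamma\in(1,3/2)$, with $K$ independent of $h$ and $a(s)=\min(1/s,\,C_0hs^{-1/2})$ for a constant $C_0$. Hence $O(\log(1/h)\log(1/\varepsilon))$ operations suffice.

*Proof.* Put $\delta=s^{-1/2}$, so that $h\lesssim\delta\lesssim1$. We use the trace inequality

$$\|u\|_{L^2(\partial\Omega_i)}^2\lesssim\delta\|\nabla u\|_{L^2(\Omega_i)}^2+\delta^{-1}\|u\|_{L^2(\Omega_i)}^2,\tag{11}$$

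which also holds with $h$ in place of $\delta$. Together with C2, it gives (3) with $C_0h\delta$ in place of $a(s)$. So $a$ is a gauge. Fix $w$ and put

$$\Theta=\|A^{\gamma/2}w\|+\delta^{1/2-\gamma}h^{-1/2}\|Rw\|.$$

It suffices to find $z$ with $Rz=Rw$ and $\delta^{-\gamma}\|z\|+\|A^{\gamma/2}z\|\lesssim\Theta$.

1. *Transfer estimates.* Let $\mathcal A=-\Delta$ on the disjoint union of the $\Omega_i$, with Dirichlet conditions on $\partial\Omega$ and Neumann conditions on $\Gamma$. On boxes, its domain is contained in $\prod_iH^2(\Omega_i)$. For $1<\gamma<3/2$, the domain of $\mathcal A^{\gamma/2}$ is the space $\mathcal H$ of piecewise $H^\gamma$ functions vanishing on $\partial\Omega$ (cf. [7]). Write $\|\cdot\|_\gamma$ for its norm.

Define $W$ by $\mathcal AW=A_hw$, where $A_h$ is the discrete Laplacian for the $L^2$ product. Then $w$ is the Ritz projection of $W$. For $U\in\mathcal H$, let $v$ be the Ritz projection of $U$. We have

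$$\|W\|_\gamma+h^{-\gamma}\|W-w\|+h^{1-\gamma}\|\nabla(W-w)\|\lesssim\|A^{\gamma/2}w\|,\tag{12}$$

$$\|A^{\gamma/2}v\|+h^{-\gamma}\|U-v\|+h^{1-\gamma}\|\nabla(U-v)\|\lesssim\|U\|_\gamma.\tag{13}$$

Indeed, on the domains of $\mathcal A^{1/2}$ and $\mathcal A$, these follow from the standard Ritz error estimates and the $H^1$ stability of the $L^2$ projection (cf. [4]). Interpolation gives the intermediate exponents.

2. *The jump of $W$.* Since $\Pi[w]=\Pi[Rw]$,

$$[W]=(I-\Pi)[W]+\Pi[W-w]+\Pi[Rw].$$

Interpolating C1 and using the trace theorem, we bound the first term by $Ch^{\gamma-1/2}\|W\|_\gamma$. For the other two we use (11) with $h$, estimate (12) and the inverse inequality. This gives

$$\|[W]\|_{L^2(\Gamma)}\lesssim h^{\gamma-1/2}\|A^{\gamma/2}w\|+h^{-1/2}\|Rw\|\lesssim\delta^{\gamma-1/2}\Theta.\tag{14}$$

3. *Smoothing.* Extend $W$ to a torus by odd reflections across $\partial\Omega$. Its distributional gradient is $G+\mu$. Here $G$ is the piecewise gradient, and $\mu$ is a measure on the reflected interfaces with density of modulus $|[W]|$. Since $\gamma-1<1/2$, we have $\|G\|_{H^{\gamma-1}}\lesssim\|W\|_\gamma$ on the whole torus. The dual form of (11) is

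$$\sum_\xi\frac{|\hat\mu(\xi)|^2}{|\xi|^2+\delta^{-2}}\lesssim\delta\|[W]\|_{L^2(\Gamma)}^2.$$

Let $U=(I-\delta^2\Delta)^{-1}W$ on the torus. From $|\xi||\hat W|\le|\hat G|+|\hat\mu|$ we get

$$\delta^{-\gamma}|\hat W-\hat U|+|\xi|^\gamma|\hat U|\le2|\xi|^{\gamma-1}|\hat G|+\frac{2\delta^{-\gamma}|\hat\mu|}{(|\xi|^2+\delta^{-2})^{1/2}}.$$

By (12) and (14), $\delta^{-\gamma}\|W-U\|+\|U\|_\gamma\lesssim\Theta$. The function $U$ is odd and lies in $H^\gamma$ of the torus. Thus $U\in\mathcal H$ and $[U]=0$.

4. *The lifting.* Let $v$ be the Ritz projection of this $U$. By C2, (11) and (13),

$$\|Rv\|\lesssim h^{1/2}\|[v-U]\|_{L^2(\Gamma)}\lesssim h^\gamma\Theta.$$

Put $z=w-Pv$, so that $Rz=Rw$. Writing $z=(w-W)+(W-U)+(U-v)+Rv$, we obtain $\|z\|\lesssim\delta^\gamma\Theta$. Finally,

$$\|A^{\gamma/2}z\|\lesssim\|A^{\gamma/2}w\|+\|A^{\gamma/2}v\|+h^{-\gamma}\|Rv\|\lesssim\Theta.\qquad\square$$

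**Comments.**

- The gauge $1/s$ does not work here. Let $w$ be the Ritz projection of a fixed $U\in\mathcal H$ with $[U]\ne0$. Then $\|A^{\gamma/2}w\|\lesssim1$ and $\|Rw\|\lesssim h^{1/2}$. If $K$ stayed bounded, (4) with $s=h^{-1/\gamma}$ would give $\|z\|_A\to0$. This is impossible, since $\Pi[z]=\Pi[w]\to[U]$. So proposition 1.1 does not apply uniformly in $h$.
- Efficient solvers designed for mortar elements are known (cf. [17]). Method M2 needs no interface operator and no hierarchy of meshes, and its solves are independent across subdomains.

### 6.2. High-contrast diffusion

Let $G$ be the discrete gradient from the nodes of a grid to its edges. Let $A=\operatorname{diag}(c_e)$ hold the edge conductivities, and let $\ker B=\operatorname{range}G$. Then (1) is equivalent to $G^TAGu=G^Tf$ with $x=Gu$. Here $\kappa$ is the contrast, shifted solves are pointwise divisions, and $P$ is one constant-coefficient Poisson solve. Put $E_s=\{e:c_e>s\}$.

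**Proposition 6.2.** Let $\Lambda\ge1$. Suppose that for every $s\in[s_-,s_+]$ and every $u$ there is $u'$ with

$$Gu'=Gu\ \text{ on }E_s,\qquad\|Gu'\|\le\Lambda\|Gu\|_{\ell^2(E_s)}.$$

Then H3 holds with $\gamma=2$, $a(s)=1/s$ and $K=2+2\Lambda$. Hence $O(\Lambda^4\log\kappa\,\log(\Lambda/\varepsilon))$ Poisson solves suffice.

*Proof.* Write $w=Gu+Rw$ and take $z=Gu'+Rw$. Then $Rz=Rw$, and $z=w$ on $E_s$. Since $\|Gu\|_{\ell^2(E_s)}\le\|Rw\|+\|Aw\|/s$,

$$\|z\|\le(1+\Lambda)\|Rw\|+\Lambda\|Aw\|/s.$$

Treating $E_s$ and its complement separately, we get $\|(A+sI)z\|\le2\|Aw\|+2s\|z\|$. These two bounds give (4). □

The hypothesis concerns only the shapes of the sets $E_s$. The conductivity may take any number of different values.

## 7. Conclusions

Under H1–H3, one sweep of shifted solves turns the Euclidean projection into an oblique projection that is stable in the energy norm. For fixed $\gamma$ and $K$, the resulting AOP method has the best possible worst-case dependence on $\kappa$ and $\varepsilon$ among span methods. The constants in (5) are large and have not been optimized, and we report no numerical experiments.

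The following questions are not settled here:

- the optimal exponent of $K$;
- the limiting case $\gamma=1$;
- the cost of finding the gauge and $K$ when they are unknown;
- bounds that are uniform in the number of subdomains;
- the effect of inexact solves and of rounding errors.
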